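# Accuracy of integrated rotated Gaussian approximation for fixed designs

Claude

*Autonomous unpublished manuscript*

## Summary

Integrated rotated Gaussian approximation computes marginal posteriors in high-dimensional regression by treating a projection of the nuisance term as Gaussian. Its existing justification averages over a Gaussian feature matrix and leaves two properties of the posterior unverified. This article analyses the method for deterministic designs, including incoherent fractions of Hadamard and Fourier matrices. The coefficients may follow any common prior with finite variance, such as a spike-and-slab prior. At every noise level, the average Kullback–Leibler error for blocks of $p$ coefficients is asymptotically at most $(p/2)\log(\tau_+/\tau_-)$, where $\tau_-$ and $\tau_+$ are the extreme solutions of one scalar equation. If the solution is unique, then the approximation is asymptotically exact, message passing attains the Bayes risk, and one run of it gives all posterior inclusion probabilities. Small pairwise correlations between predictors do not suffice for the Gaussian approximation.

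## 1. Introduction

Consider Bayesian variable selection in the linear model

$$y\sim N(A\theta,\ \sigma^2I_n),\tag{1}$$

where $A$ is a fixed $n\times r$ matrix and the entries of $\theta$ are a priori independent. Interest is in the marginal posteriors, and particularly in the inclusion probabilities $\mathrm{pr}(\theta_j\ne0\mid y)$. The difficult case has $r$ of the same order as $n$, with a positive fraction of the coefficients neither clearly zero nor clearly non-zero.

Van den Boom et al. (2021) single out a block $\beta$ of $p$ coefficients and regard the contribution of the others as a nuisance term. After a rotation of the data, inference on $\beta$ involves only a $p$-dimensional projection of that term. They replace its conditional distribution by a Gaussian, and show that the posterior of $\beta$ is accurate if this replacement is.

Their support for the replacement is a conditional central limit theorem for random projections (Reeves, 2017). It requires Gaussian nuisance features and two concentration properties of an intractable posterior. It does not say whether the method works for a particular matrix $A$. For a fixed matrix, the direction of the projection and the posterior being projected are determined by the same numbers.

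Theorem 1 below bounds the error using only the prior and the design. The condition on the design is deterministic, and the prior need not be continuous or log-concave. The bound vanishes whenever a scalar equation has one solution. This includes spike-and-slab problems with $n<r$ and arbitrarily small noise variance. In the same cases, Theorem 2 establishes for fixed designs the Bayes risk that the replica method predicts for random ones. If the equation has several solutions, then the results are bounds, and exactness remains open in general.

The proof compares two features of the projected nuisance term plus noise. Message passing supplies a predictor of it, which bounds its variance. A Gibbs sampler supplies a sequence of conditional expectations, which bounds its Fisher information. When the two bounds are reciprocal, the Cramér–Rao inequality is asymptotically an equality, and the distribution must be Gaussian.

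## 2. Integrated rotated Gaussian approximation

### 2.1. Notation and assumptions

Write $\Pi(a\mid b)$ for a conditional distribution, $D$ for Kullback–Leibler divergence, and $*N_{\sigma^2}$ for convolution with $N(0,\sigma^2I)$. Let $G=A^{\mathrm T}A/\sigma^2$ and $b=A^{\mathrm T}y/\sigma^2$. Limits are taken along a sequence of designs with $r\to\infty$. Expectations are over the prior and (1).

**Assumption 1.** The $\theta_j$ are independent draws from a fixed distribution $\Pi_0$ with mean zero and finite, positive variance.

A non-zero prior mean can be subtracted from the model.

**Assumption 2.** The operator norm of $G$ is less than a constant $\kappa$. There is a distribution $\nu$ on $[0,\kappa]$, not concentrated at zero, such that

$$\frac1r\sum_{j,k=1}^r\Big\{(G^l)_{jk}-1(j=k)\int x^l\,d\nu(x)\Big\}^4\to0\qquad(l=1,2,\ldots).\tag{2}$$

Thus $\nu$ is the limiting distribution of the eigenvalues of $G$. Write $\nu(f)=\int f\,d\nu$. With squares in place of fourth powers, (2) would force $\nu$ to be a point mass. As stated, it allows each predictor to have many weak correlations whose joint effect is substantial.

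The results are expressed through the scalar observation $z=\tau\theta_1+N(0,\tau)$. Its posterior is

$$\pi_\tau(d\theta_1\mid z)\propto\exp(z\theta_1-\tau\theta_1^2/2)\,\Pi_0(d\theta_1),$$

with mean $\mu_\tau(z)$ and variance $V_\tau(z)$. Define

$$m(\tau)=E\{V_\tau(z)\},\qquad d(\tau)=1/m(\tau)-\tau .$$

The scalar equation is

$$m(\tau)=\int\frac{d\nu(x)}{x+d(\tau)}.\tag{3}$$

Equivalently, $\tau=T(\tau)$, where $T(\tau)=[\int\{x+d(\tau)\}^{-1}d\nu(x)]^{-1}-d(\tau)$.

Since $m'(\tau)=-E(V_\tau^2)$ (Guo et al., 2011), the function $d$ is positive and non-decreasing. Jensen's inequality then shows that $T$ is non-decreasing, with values in $(0,\nu(x)]$. It is also continuous. Hence (3) has a smallest solution $\tau_->0$ and a largest solution $\tau_+$.

### 2.2. Description of the method

Fix $p$ and partition $\{1,\ldots,r\}$ arbitrarily into blocks of size $p$, taking $r$ divisible by $p$ for simplicity. For a block $B$, let $\beta=\theta_B$ and let $X$ contain the corresponding columns of $A$, assumed linearly independent. Then $A\theta=X\beta+\eta$, with $\eta$ independent of $\beta$. Let $(M,S)$ be an orthogonal matrix such that $M$ spans the columns of $X$.

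Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of $\Pi(M^{\mathrm T}\eta\mid S^{\mathrm T}y)$. The approximate posterior is

$$\hat\Pi(\beta\mid y)\propto\Pi(\beta)\,N(M^{\mathrm T}y\mid M^{\mathrm T}X\beta+\hat\mu,\ \sigma^2I_p+\hat\Sigma).$$

Theorem 1 of van den Boom et al. (2021) gives

$$E\,D\{\Pi(\beta\mid y)\,\|\,\hat\Pi(\beta\mid y)\}\le\Delta_B,\tag{4}$$

where

$$\Delta_B=E\,D\{\Pi(M^{\mathrm T}\eta\mid S^{\mathrm T}y)*N_{\sigma^2}\,\|\,N(\hat\mu,\ \sigma^2I_p+\hat\Sigma)\}.$$

They estimate the two moments by vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019), run separately for each block. Here it is run once, on all the data. Start from $z^0=0$ and $\tau_0=0$. With $d_t=d(\tau_t)$ and $\mu_\tau$ applied entrywise, iterate

$$
\begin{aligned}
h^t&=\mu_{\tau_t}(z^t)/m(\tau_t)-z^t,&\quad R_t&=(G+d_tI)^{-1}/\nu\{(x+d_t)^{-1}\},\\
z^{t+1}&=R_tb+(R_t-I)h^t,&\quad \tau_{t+1}&=T(\tau_t).
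\end{aligned}\tag{5}
$$

The sequence $\tau_t$ increases to $\tau_-$.

### 2.3. Relation to other work

Gaussianity of the projected nuisance term is also the working assumption of Opper & Winther (2001). Equation (3) comes from replica calculations for rotationally invariant designs (Takeda et al., 2006; Tulino et al., 2013). The resulting formulas are proved for designs with independent entries (Reeves & Pfister, 2019; Barbier et al., 2019) and for certain products with a Gaussian factor (Barbier et al., 2018). Li et al. (2024) prove them for rotationally invariant designs with sufficiently concentrated eigenvalues. Sáenz & Sur (2026) characterize posterior marginals for Gaussian designs and strongly log-concave priors, which may be misspecified. All these proofs use the randomness of the design.

For fixed designs, the mean-field theory of Mukherjee & Sen (2022) corresponds, within Assumption 2, to a degenerate $\nu$. Lee et al. (2025) prove posterior central limit theorems at low signal-to-noise ratio.

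The closest work on structured designs is that of Dudeja et al. (2023, 2024) and Wang et al. (2024). They show that message passing iterates, and convex penalized estimators, behave as they do for rotationally invariant designs. Assumption 2 relaxes the condition of Dudeja et al. (2024), who require deviations of order $r^{-1/2+\varepsilon}$ in (2), together with random column signs. Lemma 2(a) below is a result of their kind, with a short proof under the weaker condition. Such results show what an algorithm achieves. The main addition here is a matching bound on what the exact posterior can achieve.

Bounding the Bayes risk by two extreme fixed points is an idea of Montanari & Tse (2006), who use sparse random designs and reveal the coefficients on the boundary of a tree. A dense fixed design has no such boundary. Its role is taken here by orthogonal data augmentation (Ghosh & Clyde, 2011), with the Gibbs sampler viewed as alternating projections (Diaconis et al., 2010).

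## 3. Examples of designs and priors

### 3.1. Supersaturated designs and structured transforms

Suppose that $A$ has unit columns, that $AA^{\mathrm T}=(r/n)I_n$, and that $n/r\to\delta\in(0,1]$. Every power of $G$ is then a multiple of $G$. Assumption 2 therefore holds as soon as the largest absolute inner product between distinct columns tends to zero. The distribution $\nu$ has mass $\delta$ at $1/(\delta\sigma^2)$ and its remaining mass at zero.

Call such a sequence an incoherent tight frame. Equiangular tight frames are deterministic examples. By Hoeffding's inequality, all but a vanishing fraction of the choices of $n$ rows of a Hadamard matrix also qualify. Deleting a bounded number of columns does not affect (2). The supersaturated half fractions of Lin (1993) are thus covered whenever their largest correlation vanishes.

More generally, let $A=\mathrm{diag}(g)H$, where $H$ is an orthogonal matrix with entries of order $r^{-1/2}$, such as a real Fourier matrix. If the weights $g_i$ are bounded, independent and identically distributed, then almost every realization satisfies Assumption 2, again by Hoeffding's inequality.

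### 3.2. Priors for which the scalar equation has one solution

Equation (3) can be solved numerically for any given prior and spectrum. The following cases can be settled analytically.

**Proposition 1.** *(a) If $\Pi_0$ is log-concave, then $\tau_-=\tau_+$ for every $\nu$.*

*(b) Let $\Pi_0$ draw from $N(0,\psi)$ with probability $\rho\in(0,1)$ and equal zero otherwise. Then $\delta^*=\sup_\tau\tau m(\tau)<1$. For an incoherent tight frame with $\delta>\delta^*$, $\tau_-=\tau_+$ for all sufficiently small and all sufficiently large $\sigma^2$. If $\delta$ is close enough to one, then $\tau_-=\tau_+$ for every $\sigma^2$.*

## 4. Analysis of integrated rotated Gaussian approximation

### 4.1. Approximation accuracy

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $p$ and every sequence of partitions,*

$$\limsup_{r\to\infty}\ \frac pr\sum_B\Delta_B\ \le\ \frac p2\log\frac{\tau_+}{\tau_-}.$$

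*In particular, if (3) has one solution, then the average over blocks of $E\,D\{\Pi(\beta\mid y)\,\|\,\hat\Pi(\beta\mid y)\}$ tends to zero.*

The theorem assumes nothing about the posterior, which generally does not concentrate at the true $\theta$. The bound is the same for all partitions, in line with the insensitivity to the split that van den Boom et al. (2021) observed numerically.

### 4.2. Bayes risk and inclusion probabilities

Theorem 1 uses exact conditional moments. The next result concerns what can be computed.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Every limit point of $r^{-1}\sum_jE\{\mathrm{var}(\theta_j\mid y)\}$ lies in $[m(\tau_+),\,m(\tau_-)]$.*

*(b) Suppose that $\tau_-=\tau_+$ and that $\mu_\tau$ is Lipschitz for each $\tau>0$. Then $\mu_{\tau_t}(z^t)$ attains the limiting Bayes risk as $r\to\infty$ and then $t\to\infty$. For every Borel set $C$,*

$$\lim_{t\to\infty}\limsup_{r\to\infty}\ \frac1r\sum_{j=1}^rE\,\big|\mathrm{pr}(\theta_j\in C\mid y)-\pi_{\tau_t}(C\mid z_j^t)\big|=0 .$$

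The Lipschitz condition holds for spike-and-slab, log-concave and compactly supported priors. Taking $C=\mathbb R\setminus\{0\}$ gives all inclusion probabilities to any fixed average accuracy, in a number of iterations that does not grow with $r$. For a tight frame, $R_t$ is an affine function of $G$, so an iteration costs $O(r\log r)$ if $A$ has a fast transform.

Some condition like $\tau_-=\tau_+$ is needed in part (b). For Gaussian designs, the Bayes risk equals $m(\tau_+)<m(\tau_-)$ in part of the region with several solutions (Reeves & Pfister, 2019; Barbier et al., 2019).

### 4.3. Comparison with Gibbs sampling

Orthogonal data augmentation alternates two draws. Given $\theta$, it sets

$$u=\theta+\kappa^{-1}\{b-G\theta+(\kappa I-G)^{1/2}\epsilon'\},\qquad\epsilon'\sim N(0,I_r).$$

Given $u$, it draws the $\theta_j$ independently from $\pi_\kappa(\cdot\mid\kappa u_j)$. Let $\theta^{(k)}$ be this chain, started from a posterior draw. Say that it relaxes if

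$$\lim_{k\to\infty}\limsup_{r\to\infty}\ r^{-1}E\,\big|E(\theta^{(k)}\mid\theta^{(0)},y)-E(\theta\mid y)\big|^2=0,$$

where $|\cdot|$ is the Euclidean norm.

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $\tau_-=\tau_+$, then the sampler relaxes. If the sampler relaxes, then $(p/r)\sum_B\Delta_B\to0$, however many solutions (3) has.*

For these designs, the Gaussian approximation with exact moments can therefore fail only where the sampler needs an unbounded number of sweeps to decorrelate.

### 4.4. Pairwise correlations do not suffice

The higher powers in (2) cannot be dropped.

**Proposition 2.** *Let $H$ be a Hadamard matrix of order $r/3$, scaled to be orthogonal, and let*

$$A=\begin{pmatrix}I&0&H/2\\0&I&H/2\\0&0&2^{-1/2}I\end{pmatrix}.$$

*This design has unit columns, a bounded condition number, and inner products of order $r^{-1/2}$ between distinct columns. For $p=1$, every $\sigma^2$, and every non-Gaussian prior satisfying Assumption 1, $\liminf r^{-1}\sum_B\Delta_B>0$.*

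Columns $j$ and $r/3+j$ are exactly orthogonal, but they interact through the third group of columns. The interaction appears in $G^2$, so a rule that forms blocks from pairwise correlations would miss it.

## 5. Discussion

The Gaussian behaviour of the projected nuisance term does not require a random design. Under (2), the randomness in the coefficients and the errors is enough whenever (3) has one solution.

The results assume a correctly specified prior and fixed $p$. They average over blocks and give no rate. The main question left open is whether $\Delta_B$ vanishes on average when the Gibbs sampler does not relax. Designs with strong local correlation, such as genotype matrices, violate (2). Proposition 2 suggests that blocks for them should be chosen from the large entries of several powers of $G$.

# Supplementary material

## S1. Products of design and diagonal matrices

All vectors and matrices below are sequences indexed by $r$, and $C$ denotes constants that do not depend on $r$. The block containing $j$ is $B(j)$, and $\circ$ is the entrywise product.

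A random $r\times r$ matrix $Y$ is *bounded* if $\|Y\|_{\rm op}\le C$. It is *flat* if, in addition, $E\sum_{j,k}Y_{jk}^4=o(r)$. Flat matrices form a linear space that is closed under transposition and under multiplication by bounded diagonal matrices. Since

$$\sum_{j,k}Y_{jk}^4\le\|Y\|_{\rm op}^2\|Y\|_{\rm F}^2\le r\|Y\|_{\rm op}^4,\tag{S1}$$

Assumption 2 and polynomial approximation show that $f(G)-\nu(f)I$ is flat for every continuous $f$ on $[0,\kappa]$. By the Cauchy–Schwarz inequality, a flat matrix satisfies

$$E\sum_j\sum_{k\in B(j)}Y_{jk}^2=o(r).\tag{S2}$$

Let $\omega$ and $\omega'$ be independent standard Gaussian arrays. Put $\tilde\omega=t\omega+(1-t^2)^{1/2}\omega'$, with $t$ independent and uniform on $(0,1)$. For Lipschitz functions $g$ and $h$ of $\omega$,

$$E|g-Eg|^4\le CE|\nabla g|^4,\qquad\mathrm{cov}(g,h)=E\{\nabla g(\tilde\omega)^{\mathrm T}\nabla h(\omega)\},\tag{S3}$$

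with a universal constant (Pisier, 1986; Chatterjee, 2009).

Call $\mathrm{diag}\{a(\omega)\}$ *regular* if $a$ has entries bounded by $C$, is $C$-Lipschitz as a map into $\mathbb R^r$, and satisfies $|Ea-c1|^2=o(r)$ for a constant $c$. Call it *centred* if $c=0$. A *chain* is a product

$$Y=F_0\Lambda_1F_1\cdots\Lambda_lF_l\qquad(l\ge0),$$

where $F_i=f_i(G)$ with $\nu(f_i)=0$, and each $\Lambda_i=\mathrm{diag}(a^i)$ is centred.

The next lemma is a form of asymptotic freeness; compare Anderson & Farrell (2014). The diagonal entries may be dependent and may depend on $G$.

**Lemma 1.** *(a) Every chain is flat.*

*(b) Let $Y$ and $Y'$ be chains and let $\Lambda$ be regular. Suppose that the product of any diagonal factor of $Y$ with any diagonal factor of $Y'$ is regular. Then $Y\Lambda Y'-cI$ is flat for some constant $c$.*

*Proof.* For (a), use induction on $l$, the case $l=0$ being known. Write $Y=L_i\Lambda_iR_i$, where $L_i$ and $R_i$ are shorter chains. Then

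$$\nabla Y_{jk}=\sum_i\sum_s(L_i)_{js}(R_i)_{sk}\nabla a^i_s .$$

Since the $a^i$ are Lipschitz,

$$|\nabla Y_{jk}|^2\le C\sum_i\{(L_i\circ L_i)(R_i\circ R_i)\}_{jk}.$$

The matrix $R_i\circ R_i$ has bounded row and column sums, so it is bounded. Hence

$$E\sum_{j,k}|\nabla Y_{jk}|^4\le C\sum_iE\|L_i\circ L_i\|_{\rm F}^2=o(r),$$

and $Y-EY$ is flat by (S3).

It remains to treat $EY=F_0E(\Lambda_1R_1)$. For $i\ge2$, write $R_1=L_i'\Lambda_iR_i$. Let $K_i$ be the bounded matrix with $(j,s)$ entry $\nabla a^1_j(\tilde\omega)^{\mathrm T}\nabla a^i_s(\omega)$. The covariance identity in (S3) gives

$$E(\Lambda_1R_1)=E(\Lambda_1)E(R_1)+\sum_{i\ge2}E\{(K_i\circ L_i')R_i\}.$$

The first term has squared Frobenius norm $o(r)$, because $\Lambda_1$ is centred. So do the others, because $L_i'$ is flat and

$$\|K_i\circ L_i'\|_{\rm F}^2\le\Big\{\sum_{j,s}(K_i)_{js}^4\Big\}^{1/2}\Big\{\sum_{j,s}(L_i')_{js}^4\Big\}^{1/2}.$$

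Thus $EY$ is flat by (S1).

For (b), centring $\Lambda$ expresses $Y\Lambda Y'$ as a chain plus a multiple of $YY'$. The two adjacent middle factors of $YY'$ multiply to some $f(G)=\{f(G)-\nu(f)I\}+\nu(f)I$. So $YY'$ is a chain plus a multiple of the product with these two factors deleted. That product is the identity, or a chain multiplied by a bounded diagonal matrix, or a product of the original form with shorter chains. Induction completes the proof. ∎

## S2. A limiting space of random vectors

For random vectors in $\mathbb R^r$, put $\|v\|^2=\limsup r^{-1}E|v|^2$, and identify vectors at distance zero. The vectors of finite norm form a complete space, by a diagonal argument. Conditional expectations are contractions on it.

Call $(v^1,\ldots,v^l)$ *homogeneous* if there is a law on $\mathbb R^l$ whose squared quadratic Wasserstein distance from the law of $(v^1_j,\ldots,v^l_j)$ tends to zero on average over $j$. This property is preserved by entrywise Lipschitz maps and by limits in norm. It ensures that $\langle v,v'\rangle=\lim r^{-1}E(v^{\mathrm T}v')$ exists for members of the family.

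A *seed* $\omega$ is an array with $r$ independent rows that share a fixed, square-integrable law. Starting from $\mathcal P^0=\{0\}$, define the following spaces recursively.

- $\mathcal H^k$ is the closure of the vectors $\phi(\omega,W^1,\ldots,W^l)$, where $W^i\in\mathcal P^k$ and $\phi$ is Lipschitz and applied row by row.
- $\mathcal Q^k$ consists of the elements of $\mathcal H^k$ orthogonal to $\mathcal P^k$ and to the constant vector.
- $\mathcal P^{k+1}$ is the closed span of the vectors $f(G)q$, where $q\in\mathcal Q^k$ and $f$ is continuous with $\nu(f)=0$.

The proof of Lemma 2 shows inductively that these spaces are well defined and increase with $k$. Denote the closures of their unions by $\mathcal H(\omega)$, $\mathcal Q(\omega)$ and $\mathcal P(\omega)$.

One elementary fact is used repeatedly.

(∗) Let $\mathcal G$ be a Hilbert space of centred Gaussian variables independent of $\omega$, and let $\mathcal V$ be a closed subspace. A square-integrable function of $(\omega,\mathcal V)$ that is orthogonal to $\mathcal V$ is orthogonal to $\mathcal G$.

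This holds because $\mathcal G\ominus\mathcal V$ is independent of $(\omega,\mathcal V)$.

**Lemma 2.** *(a) For $W^1,\ldots,W^l\in\mathcal P(\omega)$, the family $(\omega,W^1,\ldots,W^l)$ is homogeneous. Under its limit law, the $W^i$ are jointly Gaussian, centred, and independent of $\omega$.*

*(b) Each $W\in\mathcal P(\omega)$ has a representative whose $j$th entry depends only on the rows of $\omega$ outside $B(j)$.*

*(c) If a seed $\bar\omega$ is obtained by applying a fixed function to each row of $\omega$, then $\mathcal P(\bar\omega)\subset\mathcal P(\omega)$ and $\mathcal H(\bar\omega)\subset\mathcal H(\omega)$.*

*Proof.* First let $\omega$ be standard Gaussian. Call

$$W=f(G)\,\phi(\omega,W^1,\ldots,W^l)$$

*elementary* of depth at most $k+1$ if the following conditions hold. The $W^i$ are elementary of depth at most $k$, with none present when $k=0$. The function $\phi$ has bounded first and second derivatives. Finally, $\nu(f)=0$, and $E\phi=0$ and $E(\partial\phi/\partial W^i)=0$ under the limit law.

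We prove (a) for elementary vectors by induction on depth, for all Gaussian seeds simultaneously. Suppose it holds up to depth $k$, and take finitely many elementary vectors of depth at most $k+1$. Each is a $C$-Lipschitz function of $\omega$, and $|EW|^2=o(r)$ by homogeneity at depth $k$. By the chain rule, its Jacobian with respect to any column of $\omega$ is a sum of terms $Y\Lambda$, with $Y$ a chain and $\Lambda$ regular. In particular, that Jacobian is flat.

Let $U$ collect the $j$th entries of these vectors and the $j$th row of $\omega$, minus their means. For bounded smooth $\varphi$ with bounded gradient, (S3) gives

$$E\{U_a\varphi(U)\}=\sum_cE\{\Gamma^{j}_{ac}\,\partial_c\varphi(U)\},\qquad\Gamma^j_{ac}=\nabla U_a(\tilde\omega)^{\mathrm T}\nabla U_c(\omega).\tag{S4}$$

Fix $t$. If both indices refer to elementary vectors, then $\Gamma^j_{ac}$ is the $j$th diagonal entry of a sum of products $Y(\tilde\omega)\Lambda(\tilde\omega)\Lambda'(\omega)Y'(\omega)^{\mathrm T}$. Products of their diagonal factors are regular, by the induction hypothesis for the seed $(\omega,\omega')$. Lemma 1(b) and (S2) show that $\Gamma^j_{ac}$ tends to a constant in mean square, on average over $j$. If exactly one index refers to $\omega$, then the limit is zero, because the Jacobians are flat. If both do, then $\Gamma^j_{ac}=1(a=c)$.

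The $\Gamma^j_{ac}$ are bounded, so these limits can be integrated over $t$. Call the resulting matrix $\Gamma$. Outside a set of $o(r)$ indices $j$, (S4) shows that the characteristic function $\chi$ of $U$ satisfies $\nabla\chi(s)=-\Gamma s\,\chi(s)+o(1)$, locally uniformly. Hence $U$ is asymptotically Gaussian, with the asserted independence. Its fourth moments are bounded for all $j$ by (S3), which gives homogeneity.

Linear combinations of elementary vectors of depth at most $k$ are dense in $\mathcal P^k$. To see this inductively, approximate $q\in\mathcal Q^k$ by a smooth $\phi(\omega,W^1,\ldots,W^l)$ with elementary $W^i$. Then subtract $E\phi+\sum_iE(\partial\phi/\partial W^i)W^i$. By Gaussian integration by parts, the subtracted term is the projection of $\phi$ on the constants and $\mathcal P^k$, so it is small. Part (a) therefore extends to $\mathcal P^{k+1}$. By (∗), $\mathcal P^k\subset\mathcal P^{k+1}$ implies $\mathcal Q^k\subset\mathcal Q^{k+1}$, so the spaces increase.

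For elementary $W$, apply the Gaussian Poincaré inequality in the rows of $B(j)$. By (S2), averaging $W_j$ over those rows changes $W$ by a vector of norm zero. This averaging is a contraction, so (b) extends to $\mathcal P(\omega)$.

Now let $\bar\omega$ be a rowwise function of a seed for which (a) and (b) hold. That function is a mean-square limit of Lipschitz functions. Induction and (∗) show that each of $\mathcal H^k$, $\mathcal Q^k$ and $\mathcal P^k$ for $\bar\omega$ is contained in its counterpart for $\omega$. This proves (c) and transfers (a) and (b) to $\bar\omega$. Every seed has the law of a rowwise function of a Gaussian seed, so the lemma holds in general. ∎

By Lemma 2, $\mathcal H(\omega)$ can be identified with the space $L^2\{\omega,\mathcal P(\omega)\}$ of square-integrable functions of the limit variables. Independence and non-Lipschitz functions of its elements are understood in that sense. We have $\mathcal H=\mathbb R1\oplus\mathcal P\oplus\mathcal Q$. For $q,q'\in\mathcal Q$ and continuous $f$,

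$$f(G)q-\nu(f)q\in\mathcal P,\qquad\langle f(G)q,q'\rangle=\nu(f)\langle q,q'\rangle .\tag{S5}$$

In particular, $f(G)$ maps the centred elements of $\mathcal H$ to centred elements of $\mathcal H$.

The next lemma connects this space to exact conditioning at finite $r$.

**Lemma 3.** *Let $\bar\omega$ be as in Lemma 2(c), and let $\bar E$ be conditional expectation given all rows of $\bar\omega$. On $\mathcal H(\omega)$, $\bar E$ is the orthogonal projection onto $\mathcal H(\bar\omega)$. It maps $\mathcal P(\omega)$ into $\mathcal P(\bar\omega)$.*

*Proof.* Suppose that $\bar E$ maps $\mathcal P^k(\omega)$ into $\mathcal P(\bar\omega)$, which is trivial for $k=0$. Take $v=\phi(\omega,W)$, with $W$ a finite family in $\mathcal P^k(\omega)$, and put $\bar W=\bar EW$. Let $\omega^\dagger$ be a conditionally independent copy of $\omega$ given $\bar\omega$. Let $W^\dagger$ and $v^\dagger$ be the corresponding copies of $W$ and $v$.

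The pair $(\omega,\omega^\dagger)$ is a seed. The families $\bar W$, $W-\bar W$ and $W^\dagger-\bar W$ lie in $\mathcal P(\omega,\omega^\dagger)$ and are mutually orthogonal. In the limit they are therefore independent of each other and of $(\omega,\omega^\dagger)$.

Let $\bar v\in\mathcal H(\bar\omega)$ be the conditional expectation of $v$ given $(\bar\omega,\bar W)$ under the limit law. Then

$$\|\bar Ev\|^2=\langle v,v^\dagger\rangle=\|\bar v\|^2,\qquad\langle\bar Ev,\bar v\rangle=\langle v,\bar v\rangle=\|\bar v\|^2 .$$

Hence $\bar Ev=\bar v$, and $\bar E$ maps $\mathcal H^k(\omega)$ into $\mathcal H(\bar\omega)$.

If $q\in\mathcal Q^k(\omega)$, then $\bar Eq$ is centred and orthogonal to $\mathcal P(\bar\omega)$, so it lies in $\mathcal Q(\bar\omega)$. Thus $\bar Ef(G)q=f(G)\bar Eq\in\mathcal P(\bar\omega)$ when $\nu(f)=0$. This completes the induction. Finally, $\bar E$ is self-adjoint and fixes $\mathcal H(\bar\omega)$, so it is the stated projection. ∎

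## S3. Proof of Theorem 1

### S3.1. Two descriptions of the data

For a block $B$, define

$$\tilde\beta=(X^{\mathrm T}X)^{-1}X^{\mathrm T}y,\qquad e_B=\tilde\beta-\beta .$$

The vector $e_B$ is an invertible linear image of $M^{\mathrm T}(y-X\beta)$. So $\Delta_B$ is the expected divergence between $\Pi(e_B\mid S^{\mathrm T}y)$ and the Gaussian with the same mean and covariance.

This conditional law and the posterior of $\theta$ are determined by $G$ and $b$, and $b\mid\theta\sim N(G\theta,G)$. We may therefore take $\sigma=1$ and $A=G^{1/2}$. Then

$$y=G^{1/2}\theta+\epsilon,\qquad b=G\theta+\zeta,\qquad\zeta=G^{1/2}\epsilon,\qquad\epsilon\sim N(0,I_r).$$

Let $\epsilon'$ be an independent copy of $\epsilon$, and define

$$\xi=(G/\kappa)^{1/2}\epsilon+(I-G/\kappa)^{1/2}\epsilon',\qquad\xi'=(I-G/\kappa)^{1/2}\epsilon-(G/\kappa)^{1/2}\epsilon' .$$

These are again independent standard Gaussian vectors. The augmentation variable of §4.3 is $u=\theta+\kappa^{-1/2}\xi$, and

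$$y=G^{1/2}u+(I-G/\kappa)^{1/2}\xi'.\tag{S6}$$

Thus $y$ is a function of the seed $(\theta,\epsilon)$ and also of the seed $(u,\xi')$.

The two full seeds $(\theta,\epsilon,\epsilon')$ and $(\theta,\xi,\xi')$ generate the same Gaussian space,

$$\mathcal G=\mathrm{span}(\epsilon,\epsilon')\oplus\mathcal P(\theta,\epsilon,\epsilon')=\mathrm{span}(\xi,\xi')\oplus\mathcal P(\theta,\xi,\xi').\tag{S7}$$

To prove this, define $\mathcal G$ by the first expression. By (S5), it contains every $f(G)\xi$ and $f(G)\xi'$. Suppose it contains $\mathcal P^k(\theta,\xi,\xi')$, and take $q\in\mathcal Q^k(\theta,\xi,\xi')$. After its projection on $\mathrm{span}(\xi,\xi')$ is removed, $q$ is orthogonal to $\mathcal G$ by (∗), and so lies in $\mathcal Q(\theta,\epsilon,\epsilon')$. Hence $f(G)q\in\mathcal G$ when $\nu(f)=0$. Induction gives one inclusion, and the other is symmetric.

Both seeds therefore have $\mathcal H=L^2(\theta,\mathcal G)$, with $\theta$ independent of $\mathcal G$. Define

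$$\mathcal G_1=\mathrm{span}(\epsilon)\oplus\mathcal P(\theta,\epsilon),\qquad\mathcal G_2=\mathrm{span}(\xi,\xi')\oplus\mathcal P(u,\xi'),\qquad\mathcal K=\mathcal G_1\cap\mathcal G_2 .$$

Let $W^*$ be the projection of $\zeta$ on $\mathcal K$, and put

$$\tau^*=\|W^*\|^2,\qquad z^*=\tau^*\theta+W^* .$$

Since $\kappa^{1/2}\xi-\zeta$ is a linear function of $\epsilon'$,

$$\langle U,\kappa^{1/2}\xi\rangle=\langle U,\zeta\rangle\qquad(U\in\mathcal G_1).\tag{S8}$$

Let $E_y$, $E_1$ and $E_2$ denote conditional expectation given $y$, $(\theta,\epsilon)$ and $(u,\xi')$, respectively. By Lemma 3, $E_1$ and $E_2$ act on $\mathcal H$ as the projections onto

$$\mathcal H_1=L^2(\theta,\mathcal G_1),\qquad\mathcal H_2=L^2\{u,\xi',\mathcal P(u,\xi')\}.$$

We use von Neumann's theorem: powers of the product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges. Thus $(E_1E_2)^k$ converges on $\mathcal H$ to the projection $E_*$ onto $\mathcal H_1\cap\mathcal H_2$. By the tower property,

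$$E_y=E_yE_*\quad\text{on }\mathcal H .\tag{S9}$$

### S3.2. The Fisher information

Let $J_B$ be the Fisher information matrix for location of $\Pi(e_B\mid S^{\mathrm T}y)$.

**Lemma 4.** $\limsup r^{-1}\sum_BE\,\mathrm{tr}(J_B)\le\tau^*$.

*Proof.* Shifting $e_B$ by $s$ at fixed $S^{\mathrm T}y$ shifts $y-X\beta=\eta+\epsilon$ by $Xs$. The score of $e_B$ is therefore

$$-E(X^{\mathrm T}\epsilon\mid\eta+\epsilon)=-E(\zeta_B\mid y,\theta_B).$$

Define $E_y^+$ and $E_2^+$ like $E_y$ and $E_2$, except that the $j$th entry is also conditioned on $\theta_{B(j)}$. The claim is that $\|E_y^+\zeta\|^2\le\tau^*$.

On $\mathcal G$, the operator $E_1$ is the projection onto $\mathcal G_1$. The operator $E_2^+$ fixes $\xi'$, and it fixes $\xi=\kappa^{1/2}(u-\theta)$.

For $U\in\mathcal P(\theta,\xi,\xi')$, use the representative in Lemma 2(b). Given $(u,\xi')$, its $j$th entry is independent of $\theta_{B(j)}$. So $E_2^+U=E_2U$, which by Lemma 3 is the projection of $U$ on $\mathcal P(u,\xi')$. By (S7), $E_2^+$ therefore acts on $\mathcal G$ as the projection onto $\mathcal G_2$.

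The tower property and von Neumann's theorem now give

$$E_y^+\zeta=E_y^+(E_1E_2^+)^k\zeta\to E_y^+W^*\qquad(k\to\infty).$$

Since $E_y^+$ is a contraction, the lemma follows. ∎

### S3.3. The scalar equation

Suppose that $W\in\mathcal G$ has $\|W\|^2=\tau$. Put

$$z=\tau\theta+W,\qquad e=\theta-\mu_\tau(z),\qquad q=-e/m(\tau)-W.$$

The residual $e$ is orthogonal to $z$ and to $\mu_\tau(z)$. Hence $\langle e,\theta\rangle=m(\tau)$ and $\langle e,W\rangle=-\tau m(\tau)$. It follows that $q$ is centred and orthogonal to $W$. By (∗) and direct calculation,

$$q\perp\mathcal G,\qquad\|q\|^2=d(\tau),\qquad\langle q,\theta\rangle=-1 .\tag{S10}$$

**Lemma 5.** *The number $\tau^*$ solves (3). For square-integrable $\phi$, $E_*\phi(\theta)=\int\phi(s)\,\pi_{\tau^*}(ds\mid z^*)$.*

*Proof.* We first show that

$$\mathcal H_1\cap\mathcal H_2=L^2\{U+\langle U,\zeta\rangle\theta:\ U\in\mathcal K\}.\tag{S11}$$

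The space $\mathcal H_2$ is generated by the variables $U+\langle U,\kappa^{1/2}\xi\rangle\theta$ with $U\in\mathcal G_2$. By (S8), the right side of (S11) is thus contained in the left.

For the converse, note that a variable measurable with respect to both $\mathcal G_1$ and $\mathcal G_2$ is measurable with respect to $\mathcal K$. Indeed, conditioning $\exp(U-\|U\|^2/2)$ on $\mathcal G_i$ replaces $U$ by its projection on $\mathcal G_i$. These exponentials span a dense subspace, so von Neumann's theorem gives the assertion.

Take an orthonormal basis $(U_i)$ of $\mathcal G_2$ that contains a basis of $\mathcal K$, and put $a_i=\langle U_i,\kappa^{1/2}\xi\rangle$. An element of $\mathcal H_1\cap\mathcal H_2$ has the form $\Phi\{(U_i+a_i\theta)_i\}$. By Fubini's theorem, there is an $s$ for which $\Phi\{(U_i+a_is)_i\}$ is $\mathcal G_1$-measurable, and hence $\mathcal K$-measurable. Since $\sum a_i^2<\infty$, the laws of $(U_i+a_is)_i$ for different $s$ are mutually absolutely continuous. So $\Phi$ agrees almost everywhere, under each of these laws, with one function of the coordinates in $\mathcal K$. This proves (S11).

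The space in (S11) is generated by $z^*$ and by the part of $\mathcal K$ orthogonal to $W^*$. That part is independent of $(\theta,W^*)$, which gives the formula for $E_*\phi(\theta)$.

Write $\mu=\mu_{\tau^*}(z^*)$. Since $\zeta-W^*$ is independent of $(\theta,\mathcal K)$,

$$E_*\zeta=E_*W^*=z^*-\tau^*\mu .$$

On centred vectors, $G$ commutes with $E_1$ and $E_2$, and hence with $E_*$. Also, $b\in\mathcal H_1\cap\mathcal H_2$ by (S6). Applying $E_*$ to $b=G\theta+\zeta$ therefore gives

$$G\theta+\zeta=G\mu+z^*-\tau^*\mu .$$

With $e$ and $q$ defined from $W^*$ as above, this rearranges to

$$\{G+d(\tau^*)I\}e=-\zeta-q .$$

Solve for $e$ and take the inner product with $\theta$. The term in $\zeta$ vanishes by independence. Since $q$ and $\theta$ lie in $\mathcal Q(\theta,\epsilon,\epsilon')$, (S5) and (S10) give

$$m(\tau^*)=\langle e,\theta\rangle=\nu[\{x+d(\tau^*)\}^{-1}].\qquad∎$$

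### S3.4. The conditional variance

If $\mu_\tau$ is not Lipschitz, interpret (5) as a recursion in $\mathcal H$. Its iterates are then limits of functions of $y$, so they still have representatives that are functions of $y$.

**Lemma 6.** *For every $t$, $z^t=\tau_t\theta+W^t$, where $W^t\in\mathcal K$ and $\|W^t\|^2=\langle W^t,\zeta\rangle=\tau_t$.*

*Proof.* The case $t=0$ is immediate. Assume the claim for $t$, and define $q$ from $W^t$ as in (S10). Then $h^t=d_t\theta+q$, and substitution in (5) gives

$$z^{t+1}=\tau_{t+1}\theta+W^{t+1},\qquad W^{t+1}=R_t\zeta+(R_t-I)q .$$

Regard $R_t$ as a function of $x$, so that $\nu(R_t)=1$ and $\nu(xR_t)=\tau_{t+1}$. Since $q\in\mathcal Q(\theta,\epsilon)$, we have $W^{t+1}\in\mathcal G_1$. By (S5) and (S10),

$$\|W^{t+1}\|^2=\nu\{(x+d_t)R_t^2\}-d_t=\tau_{t+1},\qquad\langle W^{t+1},\zeta\rangle=\nu(xR_t)=\tau_{t+1}.$$

Moreover, $h^t$ lies in $\mathcal H_2$, is centred, and is orthogonal to $\mathcal G$. So $h^t\in\mathcal Q(u,\xi')$. By (5), (S5) and (S6), $z^{t+1}-\tau_{t+1}u$ lies in $\mathrm{span}(\xi')\oplus\mathcal P(u,\xi')$. Therefore $W^{t+1}\in\mathcal G_2$. ∎

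Call a block *good* if $\|G_{BB}-\nu(x)I_p\|_{\rm op}\le\nu(x)/2$. By (S2), the proportion of good blocks tends to one. Write $\Sigma_B=\mathrm{cov}(e_B\mid S^{\mathrm T}y)$.

**Lemma 7.** *Suppose that $z=\tau\theta+W$ has a representative that is a function of $y$, where $W\in\mathcal K$ and $\|W\|^2=\langle W,\zeta\rangle=\tau>0$. Then*

$$\limsup r^{-1}\sum_{B\ \rm good}E\,\mathrm{tr}(\Sigma_B)\le1/\tau .$$

*Proof.* Draw $B$ uniformly from the good blocks. We construct a predictor of $e_B$ from $S^{\mathrm T}y$ and independent noise.

By (S8), $z-\tau u=W-\tau\kappa^{-1/2}\xi$ is orthogonal to $\xi$. It therefore lies in $\mathrm{span}(\xi')\oplus\mathcal P(u,\xi')$.

Let $\mathcal F$ be generated by $B$, $\xi'$, and the entries of $u$ outside $B$. By (S6), $y=Xu_B+y'$ with $y'$ measurable with respect to $\mathcal F$. Define

$$g(s)=z_B(y'+Xs)-\tau s\qquad(s\in\mathbb R^p).$$

Lemma 2(b) provides an $\mathcal F$-measurable $\bar g$ such that $g(u_B)-\bar g\to0$ in probability.

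Draw $\upsilon\sim N(0,I_p)$ independently, and put

$$y^*=SS^{\mathrm T}y+X\upsilon=y'+Xs^*,\qquad s^*=u_B-\tilde\beta+\upsilon .$$

The vector $u_B-\tilde\beta$ is $\mathcal F$-measurable. So $s^*$ has a bounded conditional density given $\mathcal F$, and $s^*$ is tight because $B$ is good. The vector $u_B$ is independent of $\mathcal F$ and has a fixed, positive, continuous density. On each ball, the conditional density of $s^*$ is therefore at most a constant times that of $u_B$. It follows that $g(s^*)-\bar g\to0$ in probability.

The predictor $\hat e=\upsilon-z_B(y^*)/\tau$ depends on the data only through $S^{\mathrm T}y$. It satisfies

$$e_B-\hat e=\{g(s^*)-g(u_B)\}/\tau+z_B(y)/\tau-\beta=W_B/\tau+o_{\rm p}(1).$$

Project $\hat e$ onto the ball of radius $L$ about zero. The mean squared error of the projected predictor is at most

$$E\min(|e_B-\hat e|^2,\,4L^2)+4E\{|e_B|^2\,1(|e_B|>L)\}.$$

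The first term has upper limit at most $p/\tau$. On good blocks, $|e_B|\le C(|b_B|+|\theta_B|)$, and $(b,\theta)$ is homogeneous. So the upper limit of the second term tends to zero as $L\to\infty$. The conditional mean of $e_B$ predicts at least as well, which proves the lemma. ∎

### S3.5. Completion of the proof

*Proof of Theorem 1.* Stam's (1959) inequality states that a distribution on $\mathbb R^p$ with Fisher information matrix $J$ has entropy at least $(p/2)\log\{2\pi e\,p/\mathrm{tr}(J)\}$. If its covariance is $\Sigma$, then its divergence from the Gaussian with the same moments is consequently at most

$$\frac p2\log\frac{\mathrm{tr}(\Sigma)}p+\frac p2\log\frac{\mathrm{tr}(J)}p .\tag{S12}$$

Apply (S12) to $\Pi(e_B\mid S^{\mathrm T}y)$, and use Jensen's inequality over the data and the good blocks. Lemmas 4, 6 and 7 bound the upper limit of the average of $\Delta_B$ over good blocks by $(p/2)\log(\tau^*/\tau_t)$, for each $t\ge1$.

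The other blocks are negligible because $\Delta_B$ is uniformly bounded. Indeed, adding $M^{\mathrm T}\eta$ to independent Gaussian noise cannot reduce entropy, so

$$\Delta_B\le\tfrac12E\log\det(I_p+\hat\Sigma)\le\tfrac p2\log\{1+\kappa\,\mathrm{var}(\theta_1)\}.$$

Finally, $\tau^*\le\tau_+$ by Lemma 5, and $\tau_t\to\tau_-$. This proves the bound. The last assertion of the theorem follows from (4). ∎

## S4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By (S9) and Lemma 5,

$$\|E_y\theta\|^2\le\|E_*\theta\|^2=\mathrm{var}(\theta_1)-m(\tau^*).$$

The lower limit of the Bayes risk is therefore at least $m(\tau^*)\ge m(\tau_+)$. By Lemma 6, the estimator $\mu_{\tau_t}(z^t)$ has limiting risk $m(\tau_t)$, which tends to $m(\tau_-)$. This proves (a) and the first assertion of (b).

Lemma 6 also gives $\langle W^t,W^*\rangle=\langle W^t,\zeta\rangle=\tau_t$. Hence $\|W^*-W^t\|^2=\tau^*-\tau_t$. If $\tau_-=\tau_+$, then $z^t\to z^*$.

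The function $\pi_\tau(C\mid z)$ is bounded and continuous in $(\tau,z)$ for $\tau>0$. So $\pi_{\tau_t}(C\mid z^t)$ converges to $\pi_{\tau^*}(C\mid z^*)=E_*1_C(\theta)$. As a limit of functions of $y$, this vector is fixed by $E_y$. By (S9), it equals $E_y1_C(\theta)$, the vector of exact posterior probabilities. ∎

*Proof of Theorem 3.* A posterior draw has the same joint law with $y$ as $\theta$ does, so take $\theta^{(0)}=\theta$. The two steps of the sampler condition on $(\theta,y)$ and on $(u,y)$. These are equivalent to $(\theta,\epsilon)$ and $(u,\xi')$, respectively. Therefore

$$E(\theta^{(k)}\mid\theta^{(0)},y)=(E_1E_2)^k\theta\to E_*\theta=\mu_{\tau^*}(z^*).$$

By (S9), the sampler relaxes if and only if $\mu_{\tau^*}(z^*)$ has a representative that is a function of $y$. Since $\mu_{\tau^*}$ is strictly increasing, this holds if and only if $z^*$ has one.

If $\tau_-=\tau_+$, then $z^*=\lim z^t$ has such a representative. Whenever it has one, Lemma 7 applies with $z=z^*$. Together with Lemma 4 and (S12), this bounds the limiting average of $\Delta_B$ by $(p/2)\log(\tau^*/\tau^*)=0$. ∎

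## S5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $k(\tau)=\tau m(\tau)$. Comparison with the best linear estimator shows that $k<1$. Equation (3) is equivalent to

$$k(\tau)=\int\frac{x}{x+d(\tau)}\,d\nu(x),\qquad d(\tau)=\tau\{1/k(\tau)-1\}.\tag{S13}$$

For a log-concave prior, the Brascamp–Lieb variance inequality gives $V_\tau\le1/\tau$. Hence $k'=E(V_\tau-\tau V_\tau^2)\ge0$. The integral in (S13) is strictly decreasing in $d$, and $d$ is non-decreasing in $\tau$. Between two distinct solutions, both $k$ and $d$ would thus be constant. This contradicts the second identity in (S13) and proves (a).

For (b), let $w$ be the inclusion probability in the scalar problem. Put $s=z/\tau^{1/2}$ and $a=\tau\psi/(1+\tau\psi)$. Then

$$\tau V_\tau=aw+a^2w(1-w)s^2 .$$

The density of $s$ multiplied by $w(1-w)$ is bounded both by the standard Gaussian density and by $(1+\tau\psi)^{-1/2}$. So $E\{w(1-w)(1+s^4)\}$ is bounded, and it tends to zero as $\tau\to\infty$. Since $Ew=\rho$, it follows that $k(\tau)\to\rho$, and hence $\delta^*<1$. It also follows that

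$$\tau k'(\tau)=E\{\tau V_\tau-(\tau V_\tau)^2\}$$

is bounded and tends to zero at both ends of $(0,\infty)$.

For a tight frame with $\delta>\delta^*$, (S13) becomes

$$1/(\delta\sigma^2)=\Psi(\tau),\qquad\Psi(\tau)=\tau\,\frac{1-k(\tau)}{\delta-k(\tau)}.$$

The ratio $\Psi(\tau)/\tau$ is bounded away from zero and infinity, and

$$\frac{d\log\Psi}{d\log\tau}=1+\frac{(1-\delta)\,\tau k'(\tau)}{\{1-k(\tau)\}\{\delta-k(\tau)\}}.$$

This derivative is positive for small and for large $\tau$. It is positive everywhere if $\delta$ is close enough to one. The assertions in (b) follow. ∎

*Proof of Proposition 2.* The properties of $A$ follow by inspection. Split $\theta$ and $y$ into three parts, indicated by superscripts. For $B=\{j\}$ with $j\le r/3$, the projected nuisance term is $h=(H\theta^3)_j/2$, and $S^{\mathrm T}y$ consists of all observations except $y^1_j$.

Let $P$ be the conditional law of $h$ given all observations except $y^1_j$ and $y^2_j$. Let $g$ be the density of $\Pi_0*N_{\sigma^2}$. Since $\theta_j^2$ enters only $y^2_j$, the law to be approximated is

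$$P_s(dh)\propto g(s-h)P(dh),\qquad s=y^2_j .$$

Suppose that $\Delta_{\{j\}}\to0$ along some sequence of $r$ and $j\le r/3$. By the central limit theorem, $h$ is asymptotically Gaussian. Its variance is constant, so $h^2$ is uniformly integrable. Pass to a subsequence along which $(P,s)$ converges in distribution.

In the limit, $s$ has the positive density $P*g$ given $P$. The map $(P,s)\mapsto P_s$ is weakly continuous, and the Gaussian laws form a weakly closed set. Pinsker's inequality thus shows that $P_s*N_{\sigma^2}$ is Gaussian almost surely. Hence so is $P_s$, possibly with zero variance.

Given $\theta^1$ and $\theta^2$, the design for $\theta^3$ has orthonormal columns. Conditioning on these coefficients and all of $y$ shows that the expected variance of $P$ is at least $m(\sigma^{-2})/4$. By uniform integrability, the limiting $P$ is non-degenerate with positive probability.

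For such a $P$, the ratio of the Gaussian densities of $P_s$ and $P_{s'}$ shows that $\log g(s-h)-\log g(s'-h)$ is quadratic in $h$, for almost all $s$ and $s'$. So $(\log g)'''$ is constant. Integrability then forces $g$, and hence $\Pi_0$, to be Gaussian, which is a contradiction. Therefore $\Delta_{\{j\}}$ is eventually bounded away from zero, uniformly over a third of the blocks. ∎
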